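# Convergence rates to Gaussian mixtures in the quantum central limit theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cushen–Hudson theorem drives the output $\rho^{\boxplus n}$ of an $n$-splitter towards a single Gaussian state. It needs finite second moments, and its trace-norm rate is in general no better than $n^{-1/2}$. We ask how much of this error is quantum: how far is $\rho^{\boxplus n}$ from the *convex hull* of the Gaussian states? Fix the number of modes. We prove that this trace distance is exponentially small in $n$ for every fixed state, with no moment assumption. Uniformly over states of energy at most $E\ge1$, it is $O(1/n+e^{-cn/E})$. Both the rate $1/n$ and the threshold $n\asymp E$ are optimal. We also show that a beam splitter of reflectivity $\eta$ increases the distance from the hull by at most $O(\eta^2)$, whatever enters its second port. We apply these results to a single-mode fibre made of $n$ equal beam splitters, with fixed total transmissivity at most $1/2$ and a fixed input energy constraint. Its quantum capacity is exponentially small for each fixed environment state. It is $O(n^{-1/3}\log n)$ uniformly over all independent environment states, of any energy.

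## 1. Introduction

The central limit theorem approximates a sum of independent random variables by one law, at the price of moment assumptions. Kolmogorov [1] found that these assumptions disappear, and that the approximation becomes uniform, if the single limit law is replaced by a suitable class of laws.

For bosonic systems, the role of the normalised sum is played by the state $\rho^{\boxplus n}$ in one output arm of an $n$-splitter fed with $n$ copies of $\rho$. Cushen and Hudson [2] proved that if $\rho$ is centred and has finite second moments, then $\rho^{\boxplus n}$ converges to the Gaussian state with the same covariance. Becker, Datta, Lami and Rouzé [3] gave the first rates, and exhibited a state of infinite energy for which there is no limit. The optimal trace-norm rate under finite third moments is $n^{-1/2}$. This is due to Beigi and Mehrabi [4] and to Beigi, Goodarzi and Mehrabi [5], and the latter paper shows that the rate can fail with fewer moments. A version of the limit theorem for channels appears in [6].

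These results compare $\rho^{\boxplus n}$ with a single Gaussian state. However, a random choice among Gaussian states is as easy to prepare as one of them. For this reason, quantum non-Gaussianity is defined as lying outside the convex hull $\mathcal G$ of the Gaussian states [7, 8]. In this paper we ask how fast the $n$-splitter destroys this resource. To our knowledge, the question has not been considered before.

The answer is that the error in the quantum central limit theorem is almost entirely classical. Every state approaches $\mathcal G$ exponentially fast, including those whose convolutions have no limit (Theorem 3). The worst case at bounded energy is of order exactly $1/n$. Keeping the output at a constant distance from $\mathcal G$ takes of the order of $n$ photons per input (Theorem 2 and Proposition 4).

As an application, we revisit the fibre model of [3], a cascade of $n$ beam splitters of transmissivity $\lambda^{1/n}$. There, its quantum capacity is shown to be within $O(n^{-1/8}\log n)$ of that of a thermal attenuator, assuming finite third moments and a thermal Gaussification. Below the anti-degradability threshold, we replace this by an exponentially small bound and remove the assumptions (Corollary 5). Lami, Plenio, Giovannetti and Holevo [9] showed that a *single* beam splitter transmits qubits at a constant rate at any positive transmissivity, if its environment is well chosen. We prove that this effect disappears when the loss is spread over many segments with independent environments, even if their energies grow arbitrarily with $n$ (Theorem 6).

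Two lines of earlier work are close in spirit. The Lévy–Khintchine formulae for covariant and quasi-free semigroups [10, 11] show that, in continuous time, the non-Gaussian part of the noise is classical. Mixtures of randomly squeezed wave packets have been used to approximate Lindblad evolutions in the semiclassical regime [12]. Neither gives bounds for finitely many arbitrary inputs. Our main tool is a new representation of quantum characteristic functions (Proposition 7): to third order at the origin, with a universal error, every state is a randomly displaced and randomly squeezed vacuum.

**Layout of the paper:** Section 2 fixes the notation and Section 3 states the results. The representation is proved in Section 4 and the convergence rates in Section 5. Section 6 deals with optimality and Section 7 with cascades. An appendix contains a classical saddle-point lemma.

## 2. Notation and definitions

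### 2.1 Phase space formalism

We consider $m$ modes with number operator $H=\sum_k a_k^\dagger a_k$, and call $\operatorname{Tr}\rho H$ the energy of $\rho$. The projector onto at most $N$ photons is $\Pi_N$. Unless stated otherwise, constants $C,c>0$ depend only on $m$ and, where it occurs, on the parameter $\Lambda$ of Section 2.3.

For $y,z\in\mathbb C^m\cong\mathbb R^{2m}$, put
$$D(z)=e^{z\cdot a^\dagger-\bar z\cdot a},\qquad e_y(z)=e^{z\cdot\bar y-\bar z\cdot y},\qquad \Omega(z,y)=\operatorname{Im}z^\dagger y .$$
The characteristic function of a trace class operator $T$ is $\chi_T(z)=\operatorname{Tr}TD(z)$. The operator with characteristic function $f$ is $\operatorname{Op}(f)$. By Plancherel, $\|T\|_2^2=\pi^{-m}\int|\chi_T|^2$. A function on $\mathbb R^{2m}$ is called *entire* if it extends holomorphically to $\mathbb C^{2m}$.

For a finite signed measure $\mu$, write $\hat\mu=\int e_y\,\mu(dy)$ and $\mu*T=\int D(y)TD(y)^\dagger\mu(dy)$. Then $\chi_{\mu*T}=\hat\mu\chi_T$ and $\|\mu*T\|_1\le\|\mu\|\|T\|_1$. The Husimi density $Q(y)=\pi^{-m}\langle y|\rho|y\rangle$ satisfies $\hat Q=e^{-|z|^2/2}\chi_\rho$.

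Fix a smooth radial function $0\le\theta\le1$, equal to $1$ for $|z|\le\frac12$ and to $0$ for $|z|\ge1$. The filter $\Theta_R$ multiplies characteristic functions by $\theta(z/R)$. It is convolution with a signed measure $\mu_R$ of total mass one, and $\int|y|^k d|\mu_R|\le CR^{-k}$ for $k\le2$. In particular, it is bounded in trace norm uniformly in $R$.

### 2.2 Gaussian states and their mixtures

We identify quadratic forms on $\mathbb R^{2m}$ with symmetric matrices. A *covariance* is a form $\Gamma$ with $\Gamma+i\Omega\ge0$. Equivalently, $\Gamma>0$ and $\Omega(z,y)^2\le\Gamma(z)\Gamma(y)$ for all $z,y$. It defines the Gaussian state $\gamma_\Gamma=\operatorname{Op}(e^{-\Gamma/2})$, which is pure exactly when $\Gamma$ is a symplectic matrix. For an arbitrary state, $\Gamma_\rho(z)\in(0,\infty]$ denotes the variance of the quadrature $i(\bar z\cdot a-z\cdot a^\dagger)$, for $z\ne0$.

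A *squeezing form* is a form $q=h+\bar h$, where $h$ is a homogeneous holomorphic quadratic polynomial on $\mathbb C^m$. For such $q$, the matrix $e^{q}$ is a pure covariance.

Let $\mathcal G$ be the closed convex hull of the pure Gaussian states. It contains all Gaussian states. Our object of study is
$$\Delta(\omega)=\inf_{\sigma\in\mathcal G}\|\omega-\sigma\|_1 .$$
This function is convex, $1$-Lipschitz and invariant under Gaussian unitaries.

### 2.3 Quantum convolution

Let $w_1,\dots,w_n>0$ satisfy $\sum_j w_j^2=1$. The convolution of $T_1,\dots,T_n$ with weights $w$ is the operator with characteristic function $\prod_j\chi_{T_j}(w_jz)$. It is obtained from $T_1\otimes\dots\otimes T_n$ by a passive unitary and a partial trace, so its trace norm is at most $\prod_j\|T_j\|_1$. It commutes with a symplectic unitary applied to all inputs, and displacing an input displaces the output.

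We write $T^{\boxplus w}$ when all the inputs equal $T$, and $T^{\boxplus n}$ when also $w_j=n^{-1/2}$. The convolution of $\omega$ and $\rho$ with weights $(\sqrt\lambda,\sqrt{1-\lambda})$ is $\omega\boxplus_\lambda\rho$. The weights are *$\Lambda$-balanced* if $(\Lambda n)^{-1}\le w_j^2\le\Lambda/n$ for all $j$.

The attenuator with environment $\rho$ is $\mathcal N_{\rho,\lambda}(\omega)=\omega\boxplus_\lambda\rho$. The energy-constrained quantum capacity of a single-mode channel is [13]
$$\mathcal Q(\mathcal N,E_{\rm in})=\lim_{k\to\infty}\frac1k\sup\big[I(R:B_1\dots B_k)-S(R)\big].$$
The supremum is over pure inputs on $RA_1\dots A_k$ of energy at most $kE_{\rm in}$ on $A_1\dots A_k$. We put $g(x)=(x+1)\log(x+1)-x\log x$.

## 3. Main results

### 3.1 Quantitative bounds

Our first result concerns one beam splitter, and makes no assumption on its inputs.

**Theorem 1 (Weak beam splitters).** *For all $m$-mode states $\omega,\rho$ and all $\eta\in(0,1)$,*
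$$\Delta(\omega\boxplus_{1-\eta}\rho)\le\Delta(\omega)+C\eta^2 .$$

In particular, a pure-loss channel of transmissivity $\eta$ sends every state to within $C\eta^2$ of $\mathcal G$.

**Theorem 2 (Uniform rate).** *Let $E\ge1$. For every $m$-mode state with $\operatorname{Tr}\rho H\le E$, every $n$, and all $\Lambda$-balanced weights,*
$$\Delta(\rho^{\boxplus w})\le C\Big(\frac1n+e^{-cn/E}\Big).$$
*The constants depend only on $m$ and $\Lambda$.*

No uniform statement of this kind holds for the Cushen–Hudson limit. The states $(1-\frac1k)|0\rangle\langle0|+\frac1k|k\rangle\langle k|$ all have energy one and the same thermal limit. Yet for fixed $n$, their convolutions tend to the vacuum as $k\to\infty$.

**Theorem 3 (Exponential rate).** *Let $\rho$ be any $m$-mode state and let $\Lambda\ge1$. There are a Gaussian state $\gamma$ and constants $C,c>0$, depending on $\rho$ and $\Lambda$, with the following property. For every $n$ and all $\Lambda$-balanced weights, some probability measure $\mu$ satisfies*
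$$\|\rho^{\boxplus w}-\mu*\gamma\|_1\le Ce^{-cn}.$$
*Moreover, if $\Gamma$ is any covariance with $\Gamma(z)<\Gamma_\rho(z)$ for all $z\neq0$, one may take $\gamma=\gamma_\Gamma$, with constants that also depend on $\Gamma$.*

For example, if every quadrature of $\rho$ is strictly noisier than the vacuum, then $\rho^{\boxplus n}$ is exponentially close to a mixture of coherent states.

### 3.2 Optimality of the rates

**Proposition 4.** *For one mode, there are absolute constants $C,c>0$ such that, for all $n\geq1$ and $\eta\in(0,1)$:*

*(a) $\sup_\rho\Delta(|0\rangle\langle0|\boxplus_{1-\eta}\rho)\ge c\eta^2$ and $\sup_{\operatorname{Tr}\rho H\le1}\Delta(\rho^{\boxplus n})\ge c/n$;*

*(b) some state of energy at most $Cn$ has $\Delta(\rho^{\boxplus n})\ge\frac14$;*

*(c) $\Delta(|1\rangle\langle1|^{\boxplus n})\ge ce^{-n}$.*

Tensoring with the vacuum extends these bounds to $m$ modes. Hence the worst case of $\Delta(\rho^{\boxplus n})$ at energy $E$ is of order $1/n$ for $1\le E\le cn/\log n$. It tends to zero when $n/E\to\infty$, and is bounded below when $E\ge Cn$. We do not determine its exact order in the window between $n/\log n$ and $n$.

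### 3.3 Applications to cascades of beam splitters

**Corollary 5.** *Fix $\lambda\in(0,1)$ and a state $\rho$, and let $\mathcal F_n=(\mathcal N_{\rho,\lambda^{1/n}})^n$.*

*(a) The quantity $\inf_{\sigma\in\mathcal G}\|\mathcal F_n-\mathcal N_{\sigma,\lambda}\|_\diamond$ obeys the bounds of Theorems 2 and 3, under their respective assumptions, with $\Lambda=1/\lambda$.*

*(b) Let $m=1$. Define $N$ by $2N+1=\sqrt{\det\Gamma_\rho}$, with $N=\infty$ if $\rho$ has infinite energy. If $\lambda\le\frac12$ or $\lambda<1-\frac1{2(N+1)}$, then*
$$\mathcal Q(\mathcal F_n,E_{\rm in})\le Ce^{-cn},$$
*where $C,c$ depend on $\rho$, $\lambda$ and $E_{\rm in}<\infty$.*

**Theorem 6 (Arbitrary environments).** *Let $\lambda\in(0,\frac12]$, $E_{\rm in}\ge1$ and $n\ge2$. For all single-mode states $\rho_1,\dots,\rho_n$,*
$$\mathcal Q\big(\mathcal N_{\rho_n,\lambda^{1/n}}\circ\dots\circ\mathcal N_{\rho_1,\lambda^{1/n}},\,E_{\rm in}\big)\le C_\lambda\Big(\frac{E_{\rm in}}n\Big)^{1/3}\log n .$$

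We do not claim that the exponent $1/3$ is optimal.

### 3.4 A representation of quantum characteristic functions

**Proposition 7.** *For every $m$-mode state $\rho$ there are a random vector $\alpha\in\mathbb C^m$, a random squeezing form $q$ and a random entire function $r$ such that*
$$\chi_\rho(z)=e^{-|z|^2/2}\,\mathbb E\big[e_\alpha(z)\,(1+q(z)+r(z))\big]\tag{1}$$
*and*
$$\mathbb E\|q\|^2\le C,\qquad \mathbb E|r(t)|^2\le C|t|^8e^{4|t|^2}\quad(t\in\mathbb C^{2m},\ |\operatorname{Im}t|\le1).\tag{2}$$
*The mean $b_\rho=\mathbb Eq$ is a trace-norm continuous function of $\rho$.*

The constant does not depend on $\rho$, which need not have any moments.

## 4. The representation of characteristic functions: Proof

We observe $\rho$ through a noisy heterodyne measurement. We then remove the noise as in Tweedie's formula of empirical Bayes theory [14], and choose $q$ so as to cancel the errors of second and third order.

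**The random variables.** Let $Y=Y_0+\xi$, where $Y_0$ has the Husimi density and $\xi$ is independent with density $\pi^{-m}e^{-|\xi|^2}$. Let $p$ be the density of $Y$, and put $\ell=\ln p$. Writing $\langle f\rangle=\mathbb E[e_Y(z)f]$, we have
$$e^{|z|^2/2}\chi_\rho(z)=e^{2|z|^2}\langle1\rangle.\tag{3}$$
Each derivative of $p$, divided by $p$, is the conditional expectation given $Y$ of a fixed polynomial in $\xi,\bar\xi$. Hence every derivative of $\ell$ of positive order, evaluated at $Y$, has all its moments bounded independently of $\rho$.

Put $\mathsf D=\sum_kz_k\,\partial/\partial y_k$ and $\bar{\mathsf D}=\sum_k\bar z_k\,\partial/\partial\bar y_k$. Evaluating at $Y$, define
$$u=\mathsf D\ell,\qquad v=u-\bar u,\qquad A=\mathsf D^2\ell,\qquad B=\mathsf D\bar{\mathsf D}\ell,\qquad V=2|z|^2+4B .$$

The Hermitian form $V$ is positive semi-definite. Indeed, $Q(y)=\pi^{-m}e^{-|y|^2}\sum_i|F_i(y)|^2$ with $F_i$ holomorphic on $\mathbb C^m$. Completing the square gives
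$$e^{|y|^2/2}p(y)=\pi^{-2m}\int e^{-2|s|^2}\sum_i|F_i(s+y/2)|^2\,ds .$$
This is the squared norm of a holomorphic function with values in a Hilbert space, so its logarithm is plurisubharmonic.

Write $V=z^\dagger Mz$. Let $\zeta=\sqrt m\,M^{1/2}\zeta_0$, with $\zeta_0$ independent and uniform on the unit sphere of $\mathbb C^m$. Given $Y$, the variable $Z=z\cdot\bar\zeta$ has a phase-invariant law and $\mathbb E[|Z|^2\mid Y]=V$. Now set
$$\alpha=Y+2\nabla_{\bar y}\ell+\zeta,\qquad q=h+\bar h,\qquad h=\tfrac83A+\tfrac23u^2-\tfrac23uZ .$$
Then $\mathbb E\|q\|^2\le C$, and $e_\alpha=e_Ye^X$ with $X=2v+Z-\bar Z$.

Both $|\nabla_{\bar y}\ell|^2$ and $\frac14\operatorname{tr}M$ are at most $\mathbb E[|\xi|^2\mid Y]$. By Jensen's inequality,
$$\mathbb E\,e^{c|\alpha-Y|^2}\le C.\tag{4}$$

**The cancellation.** We have $\mathsf De_y=-|z|^2e_y$ and $\bar{\mathsf D}e_y=|z|^2e_y$. For any polynomial $f$ in the derivatives of $\ell$, integration by parts therefore gives
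$$\langle\mathsf Df+uf\rangle=|z|^2\langle f\rangle,\qquad\langle\bar{\mathsf D}f+\bar uf\rangle=-|z|^2\langle f\rangle.\tag{5}$$

Write $f\equiv f'$ if $\langle f-f'\rangle=\langle k\rangle$ for some $k$ that is homogeneous of degree four in $(z,\bar z)$, with coefficients that are universal polynomials in the derivatives of $\ell$. Taking $f=1,u,u^2,u\bar u$ in (5), we find
$$v\equiv2|z|^2,\qquad|z|^2v\equiv0,\qquad A\equiv-u^2,\qquad B\equiv-u\bar u,$$
$$uA\equiv-\tfrac12u^3,\qquad uB\equiv\bar uA\equiv-\tfrac12u^2\bar u .$$
The complex conjugates of the relations involving $A$ and $B$ follow in the same way.

Let $\mathcal T$ be the Taylor polynomial of degree three of $e^X(1+q)$ in $(z,\bar z)$. Put $q_0=\mathbb E[q\mid Y]=\frac83(A+\bar A)+\frac23(u^2+\bar u^2)$. Averaging over $\zeta_0$ gives
$$\mathbb E[\mathcal T\mid Y]=1+2v+\big(2v^2-V+q_0\big)+\big(\tfrac43v^3-\tfrac43vV+2vq_0\big).$$

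The first bracket equals
$$-2|z|^2-4(B+u\bar u)+\tfrac83(A+u^2+\bar A+\bar u^2)\equiv-2|z|^2 .$$
For the second bracket, put $K_1=u^3-\bar u^3$ and $K_2=u^2\bar u-u\bar u^2$. Then
$$v^3=K_1-3K_2,\qquad vV\equiv-2K_2,\qquad v(u^2+\bar u^2)=K_1-K_2,\qquad v(A+\bar A)\equiv-\tfrac12(K_1-K_2).$$
The second bracket is thus equivalent to
$$\tfrac43(K_1-3K_2)+\tfrac83K_2-\tfrac43(K_1-K_2)=0 .$$
We conclude that $\langle\mathcal T\rangle=\langle1+2|z|^2+k\rangle$, with $k$ quartic as above.

**The remainder.** Define
$$r=e^{-X}\big(e^{2|z|^2}-1-2|z|^2-k+\mathcal T\big)-1-q .$$
Then (1) follows from (3). The function $r$ is entire and vanishes to order four at the origin.

For $|\operatorname{Im}t|\le1$ we have $|e^{-X(t)}|\le e^{2|\alpha-Y|}$. By (4) and the moment bounds, $|r(t)|\le Le^{2|t|^2}$ on this strip, where $\mathbb EL^2\le C$. The Schwarz lemma supplies the factor $|t|^4$ on the unit ball, and (2) follows.

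Finally, $\mathbb E[A+u^2]=\int\mathsf D^2p=0$, so $b_\rho(z)=-4\operatorname{Re}\int(\mathsf Dp)^2/p$. When states converge in trace norm, $p$ and $\mathsf Dp$ converge pointwise and $p$ converges in $L^1$. As $\mathbb E|u|^4$ stays bounded, Vitali's theorem gives the continuity of $b_\rho$. ∎

## 5. Quantitative bounds: Proofs

**Outline of this section:**

- *Preliminary steps.* We convert bounds on characteristic functions into trace-norm bounds, and control high frequencies.
- *Weak beam splitters.* Theorem 1 follows directly from Proposition 7.
- *Choice of frame.* A fixed-point argument finds a symplectic frame in which $b_\rho=0$.
- *Uniform rate.* In that frame the random squeezing averages out, which gives Theorem 2.
- *Exponential rate.* We extract a Gaussian factor from the Husimi density and deconvolve.

### 5.1 Preliminary steps

For $R\in[1,\infty]$, let $U_R\subset\mathbb C^{2m}$ be the set of points within distance one of the real ball of radius $R$.

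**Lemma 8.** *Let $R\ge1$, let $f$ be entire, let $q$ be a squeezing form and let $\Gamma$ be a covariance. Then*
$$\|\operatorname{Op}(\theta(z/R)e^{-|z|^2/2}f)\|_1^2\le C\int_{U_R}|f(t)|^2e^{-|t|^2/2}dt\qquad(\text{also for }R=\infty),\tag{6}$$
$$\|\operatorname{Op}(\theta(z/R)e^{|z|^2/2})\|_1\le Ce^{R^2},\tag{7}$$
$$\|(1-\Theta_R)\operatorname{Op}(e^{-\Gamma/2}(1+q))\|_1\le C_\Gamma(1+\|q\|)e^{-c_\Gamma R^2},\tag{8}$$
$$\|\gamma_{\exp(-2q)}-\operatorname{Op}(e^{-|z|^2/2}(1+q))\|_1\le C\|q\|^2.\tag{9}$$

*Proof.* The operator $(H+1)^{-m}$ is Hilbert–Schmidt, so $\|T\|_1\le C\|(H+1)^mT\|_2$ (compare [4, Lemma 2]). Multiplication by $a_k$ or $a_k^\dagger$ acts on $\chi_T$ as a derivative plus a linear multiplier. Plancherel's identity thus gives
$$\|T\|_1\le C\sum_{|\beta|\le2m}\|(1+|z|)^{2m}\partial^\beta\chi_T\|_{L^2}.$$
This implies (7) and (8). It also implies (6), by Cauchy's estimate $|\partial^\beta f(z)|^2\le C\int_{|t-z|\le1}|f|^2$.

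For (9), note that $\gamma_{\exp(-2sq)}=e^{isK}|0\rangle\langle0|e^{-isK}$, where the quadratic Hamiltonian $K$ is linear in $q$. The derivative at $s=0$ is $\operatorname{Op}(e^{-|z|^2/2}q)$. The second derivative has trace norm at most $C\|q\|^2$ for all $s$. ∎

**Lemma 9.** *Let $\rho$ be centred, with energy at most $E$, where $E\ge1$. Let $w$ be $\Lambda$-balanced and put $R_1=\frac12\sqrt{n/\Lambda}$. Then $\|(1-\Theta_{R_1})\rho^{\boxplus w}\|_1\le Ce^{-cn/E}$.*

*Proof.* A state $\omega$ of energy at most $E$ satisfies $\|\omega-D(y)\omega D(y)^\dagger\|_1\le C|y|\sqrt E$. Hence $\|(1-\Theta_R)\omega\|_1\le C\sqrt E/R$.

Let $L=\lceil C'E\rceil$, with $C'$ to be chosen. If $n<L$ there is nothing to prove. Otherwise, split the inputs into $k=\lfloor n/L\rfloor$ blocks of size at least $L$. Let $W_i^2$ be the sum of $w_j^2$ over block $i$, and let $\omega_i$ be the convolution of that block with weights $w_j/W_i$.

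The state $\omega_i$ has energy at most $E$, and $W_iR_1\ge\sqrt L/(2\Lambda)$. For $C'$ large, $T_i=(1-\Theta_{W_iR_1/2})\omega_i$ therefore has trace norm at most $\frac12$.

For $|z|\ge R_1/2$ we have $\chi_{T_i}(W_iz)=\chi_{\omega_i}(W_iz)$. Thus $(1-\Theta_{R_1})\rho^{\boxplus w}$ is obtained by applying $1-\Theta_{R_1}$ to the convolution of the $T_i$ with weights $W_i$. Its norm is at most $C2^{-k}$. ∎

The next lemma is modelled on Gelfand's spectral radius formula.

**Lemma 10.** *Let $0<\varepsilon\le\frac14$ and $N\ge1$. If $\sup|\chi_T|\le1-3\varepsilon$ and $\|T-\Pi_NT\Pi_N\|_1\le\varepsilon$, then for all weights*
$$\|T^{\boxplus w}\|_1\le C(1+\|T\|_1)(n^2N)^{m/2}(1-\varepsilon)^n .$$

*Proof.* Let $T_0=\Pi_NT\Pi_N$, so that $|\chi_{T_0}|\le1-2\varepsilon$. Expand the convolution using $T=T_0+(T-T_0)$. A term with $k\ge1$ factors $T_0$ has norm at most $\varepsilon^{n-k}\|T_0^{\boxplus w'}\|_1$, for some weights $w'$ of length $k$.

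The operator $T_0^{\boxplus w'}$ is supported on at most $kN$ photons, so its rank is at most $(kN+1)^m$. One of the weights $w'_j$ is at least $k^{-1/2}$. Applying Plancherel's identity to that factor gives
$$\|T_0^{\boxplus w'}\|_2\le k^{m/2}\|T\|_1(1-2\varepsilon)^{k-1}.$$
The term with $k=0$ has norm at most $\varepsilon^n$. Summing by the binomial theorem proves the claim. ∎

### 5.2 Weak beam splitters

*Proof of Theorem 1.* We may assume $\eta\le\frac1{16}$, since $\Delta\le2$. Suppose first that $\omega$ is the vacuum. By (1), the output has characteristic function
$$e^{-|z|^2/2}\,\mathbb E\big[e_{\sqrt\eta\,\alpha}(z)\,(1+\eta q(z)+r(\sqrt\eta z))\big].$$
By (2) and (6), the remainder contributes at most $C\eta^2$ in trace norm. By (9), the other terms are within $C\eta^2$ of
$$\mathbb E\big[D(\sqrt\eta\alpha)\,\gamma_{\exp(-2\eta q)}\,D(\sqrt\eta\alpha)^\dagger\big]\in\mathcal G .$$

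The bound is uniform in $\rho$, so by covariance it holds for every pure Gaussian $\omega$. By convexity it holds for every $\omega\in\mathcal G$. The general case follows because $\omega\mapsto\omega\boxplus_{1-\eta}\rho$ is a contraction. ∎

### 5.3 Choice of frame

For a pure covariance $P$, define $\rho_P$ by $\chi_{\rho_P}(z)=\chi_\rho(P^{-1/2}z)$. It differs from $\rho$ by a symplectic unitary.

**Lemma 11.** *There is $\delta_*=\delta_*(m)\in(0,1]$ with the following property. Let $0<\delta\le\delta_*$ and $\varepsilon=(\delta^2/24m^2)^2$. For every centred $\rho$ of energy at most $E$, where $E\ge1$, there is a pure covariance $P$ such that:*

*(i) $b_{\rho_P}=0$;*

*(ii) $|\chi_\rho(z)|\le1-\varepsilon$ whenever $|z|\le1$ and $P(z)>\delta^2$;*

*(iii) $\|P\|\le C_\delta E$.*

*Proof.* Let $S=\{z:|z|\le1,\ |\chi_\rho(z)|\ge1-\varepsilon\}$. Since $|1-\chi_\rho(z)|\le CE|z|^2$, this compact set contains a ball of radius $c\sqrt{\varepsilon/E}$ about the origin. Let $\mathcal K$ be the set of covariances that are at most $\delta^2$ on $S$. It is compact and convex, and its elements satisfy (ii) and (iii).

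*The set $\mathcal K$ is not empty.* For $z\in S$, a purification of $\rho$ is within $\sqrt{2\varepsilon}$ of a phase multiple of its image under $D(z)$. Comparing $D(z)D(y)$ with $D(y)D(z)$ gives
$$|\Omega(z,y)|\le|1-e^{2i\Omega(z,y)}|\le6\sqrt\varepsilon\qquad(z,y\in S),$$
where the first inequality uses $|\Omega(z,y)|\le1$.

Choose a real basis of vectors in $S$ whose determinant has maximal modulus. By Cramer's rule, the coordinates $c_i(z)$ in this basis satisfy $|c_i|\le1$ on $S$. Put $\Gamma_0(z)=12m\sqrt\varepsilon\sum_ic_i(z)^2$. By Cauchy–Schwarz, $\Omega(z,y)^2\le\Gamma_0(z)\Gamma_0(y)$ for all $z,y$. Also $\Gamma_0\le24m^2\sqrt\varepsilon=\delta^2$ on $S$. So $\Gamma_0\in\mathcal K$.

*A self-map of $\mathcal K$.* Given $\Gamma\in\mathcal K$ with Williamson decomposition $\Gamma=J^T\operatorname{diag}(\nu)J$, let $P=J^TJ$. This is a pure covariance, and $P\le\Gamma$. It is the matrix geometric mean of $\Gamma$ and $\Omega^T\Gamma^{-1}\Omega$, so it depends continuously on $\Gamma$. For small $\tau>0$, put
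$$\Phi(\Gamma)=P^{1/2}e^{-\tau b}P^{1/2},\qquad b=b_{\rho_P}.$$
This is a pure covariance, and $\Phi$ is continuous by Proposition 7.

Let $z\in S$ and $z'=P^{1/2}z$, so that $|z'|\le\delta$. As $\|b\|\le C$,
$$\Phi(\Gamma)(z)=|z'|^2-\tau b(z')+O(\tau^2|z'|^2).$$
If $|z'|^2\le\delta^2/2$, this is at most $\delta^2$ for small $\tau$.

Suppose instead that $|z'|^2>\delta^2/2$. Apply (1) and (2) to $\rho_P$, using $|1+x|\le1+x+x^2/2$ for real $x$. This yields
$$(1-\varepsilon)\big(1+\tfrac12|z'|^2\big)\le e^{|z'|^2/2}|\chi_{\rho_P}(z')|\le1+b(z')+C|z'|^4 .$$
Since $2\varepsilon\le|z'|^2/8$, we get $b(z')\ge|z'|^2/4$ if $\delta_*$ is small. Again $\Phi(\Gamma)(z)\le\delta^2$ for small $\tau$.

Thus $\Phi$ maps $\mathcal K$ into itself, and Brouwer's theorem gives a fixed point $\Gamma$. It is pure, so $\Gamma=P$ and $e^{-\tau b}=I$. This proves (i). ∎

### 5.4 The uniform rate

*Proof of Theorem 2.* Centring $\rho$ does not increase its energy, so we assume that $\rho$ is centred. We may also assume that $n$ is large and $E\le n$, as otherwise the bound is trivial.

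Let $\delta_0=\delta_0(m,\Lambda)$ be small, and put $R=\delta_0\sqrt n$ and $\delta=\delta_0/(4\sqrt\Lambda)$. Take $P$ and $\varepsilon$ from Lemma 11. Let $\Theta^P_R$ be the filter with multiplier $\theta(P^{1/2}z/R)$.

*Low frequencies.* Let $(\alpha_j,q_j,r_j)$ be independent copies of the variables of Proposition 7 for $\rho_P$. Then $\mathbb Eq_j=0$. Put
$$\alpha=\sum_jw_j\alpha_j,\qquad q=\sum_jw_j^2q_j,\qquad s_j(z)=w_j^2q_j(z)+r_j(w_jz),\qquad f=\prod_j(1+s_j)-1-q .$$
We have $\mathbb E\|q\|^2\le C/n$, and
$$\chi_{\rho_P^{\boxplus w}}=e^{-|z|^2/2}\,\mathbb E[e_\alpha(1+q+f)].$$

Fix $t\in U_R$. Then $|t|\le2R$, and $|w_jt|\le1$ if $\delta_0$ is small. By (2), there is $C_1=C_1(m,\Lambda)$ such that $x=C_1|t|^4/n$ satisfies
$$\sum_j|\mathbb Es_j(t)|\le x,\qquad\sum_j\mathbb E|s_j(t)|^2\le x,\qquad\sum_j\mathbb E|r_j(w_jt)|^2\le x^2 .$$

Expand the product in the independent centred variables $s_j-\mathbb Es_j$, and subtract $q$ from the part of degree one. The parts of $f$ of degree zero, one, and at least two are orthogonal. Their second moments are at most, respectively,
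$$(e^x-1)^2,\qquad2x(e^x-1)^2+2x^2,\qquad e^{2x}(e^x-1-x).$$
Hence $\mathbb E|f(t)|^2\le Cx^2e^{3x}$.

We now fix $\delta_0$ so small that $3x\le12C_1\delta_0^2|t|^2\le|t|^2/4$. Then (6) gives
$$\mathbb E\|\operatorname{Op}(\theta(z/R)e^{-|z|^2/2}f)\|_1\le C/n .$$
Together with (8) and (9), this shows that $\Theta_R\rho_P^{\boxplus w}$ is within $C/n$ of $\mathbb E[D(\alpha)\gamma_{\exp(-2q)}D(\alpha)^\dagger]\in\mathcal G$. Undoing the change of frame, we obtain
$$\|\Theta_R^P\rho^{\boxplus w}-\sigma\|_1\le C/n\quad\text{for some }\sigma\in\mathcal G.\tag{10}$$

*High frequencies.* Let $T=(1-\Theta^P_{2\delta})\Theta_1\rho$. By Lemma 11(ii), $|\chi_T|\le1-\varepsilon$ everywhere.

We have $T=\mu*\rho$, where $\|\mu\|\le C$. By Lemma 11(iii) and $\|P^{-1}\|=\|P\|$, also $\int|y|^2d|\mu|\le CE$. Markov's inequality and the gentle measurement lemma, applied to each displaced copy of $\rho$, give $\|T-\Pi_NT\Pi_N\|_1\le C\sqrt{E/N}$. Lemma 10, with $\varepsilon/3$ and $N=\lceil CE\rceil$, then yields
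$$\|T^{\boxplus w}\|_1\le Cn^{3m/2}(1-\varepsilon/3)^n\le C/n .$$

Take $R_1$ as in Lemma 9. If $|z|\le R_1$ and $|P^{1/2}z|\ge R/2$, then $|w_jz|\le\frac12$ and $|P^{1/2}w_jz|\ge2\delta$. For such $z$ we have $\chi_T(w_jz)=\chi_\rho(w_jz)$ for all $j$. Therefore
$$(1-\Theta_R^P)\rho^{\boxplus w}=(1-\Theta^P_R)\big[\Theta_{R_1}T^{\boxplus w}+(1-\Theta_{R_1})\rho^{\boxplus w}\big].$$
By Lemma 9, this has norm at most $C/n+Ce^{-cn/E}$. Adding (10) completes the proof. ∎

### 5.5 The exponential rate

*Proof of Theorem 3.* Constants may now depend on $\rho$, $\Gamma$ and $\Lambda$, and we may assume that $n$ is large. Under the Husimi density, the variable $2\Omega(y,z)$ has variance $\Gamma_\rho(z)+|z|^2$. In particular, the set where $\Gamma_\rho$ is finite is a subspace $\mathcal V$, and $\Gamma_\rho$ is a quadratic form on it.

*Reduction to the second claim.* Suppose that $\Gamma_\rho(z)+\Gamma_\rho(y)\le2\Omega(z,y)$ for some non-zero pair in $\mathcal V$. Then $\Omega(z,y)>0$. After rescaling and a symplectic unitary, $z$ and $y$ are the two quadrature directions of the first mode. The inequality then says that this mode is in a coherent state. It splits off as a tensor factor and remains coherent under convolution, so we conclude by induction on $m$.

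Otherwise, $\Gamma_\rho+i\Omega$ is strictly positive on the complexification of $\mathcal V$. Extend $\Gamma_\rho|_{\mathcal V}$ to $\mathbb R^{2m}$ by a large multiple of the identity on $\mathcal V^\perp$. Strict positivity is preserved. A slightly smaller multiple of this extension is therefore a covariance $\Gamma<\Gamma_\rho$.

*Extracting a Gaussian factor.* Let $\Gamma<\Gamma_\rho$, and put $\Sigma(z)=\Gamma(z)+|z|^2$. Write $Q=(1-\beta)Q_0+\beta Q_1$, where $Q_0$ is $Q$ conditioned on $|y|\le L$. The variance of $2\Omega(y,z)$ under $Q_0$ is at least
$$2\iint_{|y|,|y'|\le L}\Omega(y-y',z)^2\,Q(y)Q(y')\,dy\,dy' .$$
This form increases to $\Gamma_\rho(z)+|z|^2$ as $L\to\infty$. By compactness of the unit sphere, it is at least $(1+2a)\Sigma$ for some $a>0$ and all large $L$.

Choose $\beta_0\in(0,\frac14]$ with $(1+a)(1-2\beta_0\Lambda)\ge1$, and take $L$ so large that $\beta\le\beta_0$. Let $y_0$ be the mean of $Q_0$. Then $\phi=e_{-y_0}\hat Q_0\,e^{(1+a)\Sigma/2}$ satisfies the assumptions of Lemma 13 in the appendix.

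Expanding the mixture gives
$$\prod_j\hat Q(w_jz)=\mathbb E_J\prod_{j\in J}\hat Q_0(w_jz)\prod_{j\notin J}\hat Q_1(w_jz),$$
where each index lies in $J$ independently with probability $1-\beta$. By Hoeffding's inequality, $|J^c|\le2\beta_0n$ except with probability $e^{-2\beta_0^2n}$.

For such $J$ we have $(1+a)\sum_{j\in J}w_j^2\ge1$. The corresponding term is therefore $e^{-\Sigma/2}\prod_{j\in J}\phi(w_jz)$ times the transform of a probability measure. Apply Lemma 13, average over $J$, and multiply by $e^{|z|^2/2}$. The result is
$$\chi_{\rho^{\boxplus w}}=e^{-\Gamma/2}(\hat\mu+\hat\nu_1)+e^{|z|^2/2}\hat\nu_2\qquad(|z|\le r_0\sqrt n).$$
Here $\mu$ is a probability measure and $\|\nu_1\|+\|\nu_2\|\le Ce^{-c_1n}$. The measure $\nu_2$ collects the exceptional sets $J$.

*Deconvolution.* Take $R=\delta\sqrt n$ with $\delta\le r_0$ and $\delta^2\le c_1/2$. By (7) and (8),
$$\|\Theta_R\rho^{\boxplus w}-\mu*\gamma_\Gamma\|_1\le Ce^{-cn}.$$

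Finally, let $T=(1-\Theta_{\delta/(2\sqrt\Lambda)})\rho$. The modulus of any quantum characteristic function is bounded away from one outside each neighbourhood of the origin [3, Proposition 14]. Hence $\sup|\chi_T|<1$, and Lemma 10 gives $\|T^{\boxplus w}\|_1\le Ce^{-cn}$. Since $(1-\Theta_R)\rho^{\boxplus w}=(1-\Theta_R)T^{\boxplus w}$, the proof is complete. ∎

## 6. Optimality of the rates: Proofs

In each case we find a convex Lipschitz functional that is small on the pure Gaussian states, and hence on $\mathcal G$. We write $\omega_{jk}=\langle j|\omega|k\rangle$. The Fock amplitudes $c_k$ of a pure single-mode Gaussian state satisfy
$$\sum_k\frac{c_ky^k}{\sqrt{k!}}=c_0e^{uy+by^2/2},\qquad\sqrt{k+1}\,c_{k+1}=uc_k+b\sqrt k\,c_{k-1},\tag{11}$$
for some $u,b\in\mathbb C$ with $|b|<1$.

*Proof of Proposition 4(a).* By (11), $\sqrt6\,c_0^2c_3=3\sqrt2\,c_0c_1c_2-2c_1^3$. If $|c_0|^2\ge\frac12$, then $|c_1|\le|c_0|$, and so $|c_0c_3|\le2(1-|c_0|^2)$. If $|c_0|^2<\frac12$, this bound is trivial. Consequently,
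$$3\Delta(\omega)\ge|\omega_{30}|-2(1-\omega_{00}).$$

Let $\rho$ be the pure state $\sqrt{1-t^2}\,|0\rangle+t|3\rangle$, with $t\le\frac12$. Put $(s_2,s_3)=(\eta,\eta^{3/2})$ if $\omega=|0\rangle\langle0|\boxplus_{1-\eta}\rho$, and $(s_2,s_3)=(1,n^{-1/2})$ if $\omega=\rho^{\boxplus n}$. Expanding the output annihilation operator in the input ones gives
$$\operatorname{Tr}\omega a^3=\sqrt6\,t\sqrt{1-t^2}\,s_3,\qquad\operatorname{Tr}\omega H^2\le Ct^2s_2 .$$

In the sum $\operatorname{Tr}\omega a^3=\sum_k\sqrt{(k+1)(k+2)(k+3)}\,\omega_{k+3,k}$, the terms with $k\ge1$ contribute at most $C\operatorname{Tr}\omega H^2$. Also $1-\omega_{00}\le\operatorname{Tr}\omega H^2$. Thus
$$3\Delta(\omega)\ge\tfrac12ts_3-C't^2s_2$$
for some $C'\ge1$. The choice $t=s_3/(4C's_2)$ gives $\Delta(\omega)\ge cs_3^2/s_2$, which proves both bounds. ∎

*Proof of Proposition 4(b).* We use a grid state [15]. Fix a smooth bump function $f$ supported in $[-1,1]$, with $f(0)>0$. For $L\ge1$, let
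$$\psi(x)\propto\sum_{k\in\mathbb Z}f(k/L)\,f\big(L(x-\sqrt{2\pi}\,k)\big).$$
The summands have disjoint supports. The energy is $O(L^2)$, and $\|(D(z)-1)\psi\|\le C/L$ for $z=\sqrt\pi$ and $z=i\sqrt\pi$. Hence $|\chi_\psi|\ge1-C/L^2$ at these two points.

Take $L^2$ to be a large multiple of $n$. Then $|\chi_{\psi^{\boxplus n}}|\ge0.9$ at $z_1=\sqrt{\pi n}$ and at $z_2=i\sqrt{\pi n}$. Every covariance has $\Gamma(z_1)\Gamma(z_2)\ge(\pi n)^2$. Therefore $|\chi_\sigma(z_1)|+|\chi_\sigma(z_2)|\le1+e^{-\pi/2}<1.3$ for $\sigma\in\mathcal G$, and $2\Delta(\psi^{\boxplus n})\ge\frac12$. ∎

*Proof of Proposition 4(c).* Let $\epsilon=e^{-5/2}$, and distinguish three cases in (11).

- If $|u|\ge\epsilon\sqrt n$, the recursion at $k=n$ bounds $|c_n|$ by $C(|c_{n-1}|+|c_{n+1}|)$.
- If $|u|<\epsilon\sqrt n$ and $|b|\ge\epsilon^2$, the recursion at $k=n+1$ bounds it by $C(|c_{n+1}|+|c_{n+2}|)$.
- Otherwise, Cauchy's estimate on $|y|=\sqrt n/\epsilon$ gives $|c_n|\le\epsilon^ne^{3n/2}=e^{-n}$.

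It follows that every $\sigma\in\mathcal G$ satisfies
$$\sigma_{nn}\le e^{-2n}+C(\sigma_{n-1,n-1}+\sigma_{n+1,n+1}+\sigma_{n+2,n+2}).$$

The Bargmann function of $|1\rangle^{\otimes n}$ is $\prod_j(y/\sqrt n+y_j')$, where $y$ is the output coordinate and $\sum_jy_j'=0$. It has degree $n$ in $y$, leading coefficient $n^{-n/2}$, and no term in $y^{n-1}$. So $|1\rangle\langle1|^{\boxplus n}$ has no weight on $n-1$, $n+1$ or $n+2$ photons. Its weight on $n$ photons is $n!/n^n\ge e^{1-n}$. This violates the inequality by at least $e^{-n}$. ∎

## 7. Cascades of beam splitters: Proofs

### 7.1 Continuity of the capacity

Since the environments may have infinite energy, we need continuity bounds that involve only the input energy. We obtain them by combining the telescoping argument of [16] with the Alicki–Fannes–Winter method [17, 18]. Let $\mathcal L_{1-\epsilon}$ be the pure-loss channel of transmissivity $1-\epsilon$.

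**Lemma 12.** *For one mode, the following hold.*

*(i) If $\|\omega-\sigma\|_1\le2x$, then*
$$\mathcal Q(\mathcal N_{\omega,\lambda},E_{\rm in})\le\mathcal Q(\mathcal N_{\sigma,\lambda},E_{\rm in})+2x\,g(E_{\rm in})+2g(x).$$

*(ii) If $0<t\le1$ and $\epsilon=t^2/E_{\rm in}<1$, then every channel $\mathcal N$ satisfies*
$$\mathcal Q(\mathcal N,E_{\rm in})\le\mathcal Q(\mathcal N\circ\mathcal L_{1-\epsilon},E_{\rm in})+6t\,g(E_{\rm in}/t^2)+2g(3t).$$

*Proof.* We use three properties of $F=I(R:B|B')$, valid in infinite dimensions [18]. It is non-negative. It is at most $2S(A)$ when $B$ is the output of a channel acting on $A$. On a mixture of two states, it differs from the average of its values by at most the binary entropy of the weights.

Suppose that states $\beta,\beta',\beta''$ satisfy $\beta\le\beta'+x\beta''$. Then $\beta+x\beta'''=\beta'+x\beta''$ for some state $\beta'''$. Comparing these two mixtures gives
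$$F(\beta)\le F(\beta')+xF(\beta'')+2g(x).\tag{12}$$

Fix an input to $k$ uses, with energy $E_i$ on $A_i$. Replace one channel by the other, one use at a time. At step $i$, the change in $I(R:B_1\dots B_k)$ equals the change in $I(R:B_i|B')$, where $B'$ comprises the other outputs.

For (i), we have $\omega\le\sigma+x\kappa$ for some state $\kappa$. By (12), step $i$ costs at most $2xg(E_i)+2g(x)$. The claim follows from the concavity of $g$.

For (ii), let $\tau$ be the state on $RA_iB'$. Let $K=(1-\epsilon)^{H/2}$ act on $A_i$; this is a Kraus operator of $\mathcal L=\mathcal L_{1-\epsilon}$. Then
$$\tau\le(1+t)K\tau K+\tfrac2t(1-K)\tau(1-K)\le\mathcal L(\tau)+Z,$$
where $Z=t\mathcal L(\tau)+\frac2t(1-K)\tau(1-K)$.

Since $(1-K)^2\le\min\{1,\epsilon H\}$, we have
$$x_i:=\operatorname{Tr}Z\le t+2\epsilon E_i/t,\qquad e_i:=\operatorname{Tr}ZH\le3E_i/t .$$
By (12), step $i$ costs at most $2x_ig(e_i/x_i)+2g(x_i)$. This is jointly concave and increasing in $(x_i,e_i)$. The averages of $x_i$ and $e_i$ are at most $3t$ and $3E_{\rm in}/t$, which proves (ii). ∎

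### 7.2 Approximating cascade channels

The attenuator with a thermal environment of $N'$ photons is anti-degradable when $\lambda\le1-\frac1{2(N'+1)}$; see [3, Section 8] and the references there. Up to unitaries, this covers every single-mode Gaussian environment. Anti-degradable channels form a convex set and have zero quantum capacity (compare [9, Theorem 1]). Approximating by finite mixtures and using Lemma 12(i), we obtain
$$\mathcal Q(\mathcal N_{\sigma,\lambda},E_{\rm in})=0\qquad(\sigma\in\mathcal G,\ \lambda\le\tfrac12).\tag{13}$$

*Proof of Corollary 5.* By [3, Lemmas 21 and 23], we have $\mathcal F_n=\mathcal N_{\rho^{\boxplus w},\lambda}$ with
$$w_j^2=\frac{1-\lambda^{1/n}}{1-\lambda}\,\lambda^{(j-1)/n},$$
and $\|\mathcal N_{\omega,\lambda}-\mathcal N_{\sigma,\lambda}\|_\diamond\le\|\omega-\sigma\|_1$. These weights are $(1/\lambda)$-balanced, so (a) follows.

For $\lambda\le\frac12$, claim (b) follows from Theorem 3, Lemma 12(i) and (13). Otherwise, choose $0\le N'<N$ with $\lambda\le1-\frac1{2(N'+1)}$. Choose also a covariance $\Gamma<\Gamma_\rho$ with $\sqrt{\det\Gamma}=2N'+1$. If $N$ is finite, a multiple of $\Gamma_\rho$ will do. If $N=\infty$, then $\Gamma_\rho$ is finite on at most one line, and we take $\Gamma$ small along that line.

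The channel $\mathcal N_{\mu*\gamma_\Gamma,\lambda}$ is an anti-degradable channel followed by a random displacement, so it has zero quantum capacity. Theorem 3 and Lemma 12(i) complete the proof. ∎

*Proof of Theorem 6.* If $E_{\rm in}>n$, the claim follows from $\mathcal Q\le g(E_{\rm in})$. Otherwise, put $t=(E_{\rm in}/n)^{1/3}$ and $\epsilon=t^2/E_{\rm in}$, so that $\epsilon n=1/t$. We place the channel $\mathcal L_{1-\epsilon}$ in front of the cascade. By Lemma 12(ii), this costs at most $Ct\log n$.

Multiplying characteristic functions shows that, after $j$ segments, the resulting channel is $\mathcal N_{\omega_j,\lambda_j}$. Here $\omega_0$ is the vacuum, and
$$\lambda_j=(1-\epsilon)\lambda^{j/n},\qquad\omega_j=\omega_{j-1}\boxplus_{1-\eta_j}\rho_j,\qquad\eta_j=\frac{1-\lambda^{1/n}}{1-\lambda_j}.$$

We have $1-\lambda_j\ge\max\{\epsilon,(1-\lambda)j/n\}\ge\frac14(\epsilon+j/n)$, and $1-\lambda^{1/n}\le\ln(1/\lambda)/n$. Iterating Theorem 1 gives
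$$\Delta(\omega_n)\le C\sum_{j=1}^n\eta_j^2\le C_\lambda\sum_{j\ge1}\frac1{(\epsilon n+j)^2}\le C_\lambda t .$$
Since $\lambda_n\le\frac12$, Lemma 12(i) and (13) yield $\mathcal Q(\mathcal N_{\omega_n,\lambda_n},E_{\rm in})\le C_\lambda t\log n$. ∎

## Appendix: Approximate positive definiteness of products

The argument below is the saddle-point method for local limit theorems with large deviations [19]. We apply it to a function that need not be a characteristic function.

**Lemma 13.** *Let $\phi$ be entire on $\mathbb R^{d}$, with $d=2m$. Assume that $\phi(-z)=\overline{\phi(z)}$ for real $z$, and that $\phi(z)=1-\frac12z^TAz+O(|z|^3)$ with $A>0$. Then there are $r_0,C,c>0$, depending on $\phi$ and $\Lambda$, with the following property. For all $\Lambda$-balanced $w$ and all index sets $J$ with $|J|\ge n/2$,*
$$\prod_{j\in J}\phi(w_jz)=\hat\mu(z)+\hat\nu(z)\qquad(|z|\le r_0\sqrt n),$$
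*where $\mu$ is a probability measure and $\|\nu\|\le Ce^{-cn}$.*

*Proof.* After a linear change of variable in the measures, we may use the ordinary Fourier transform. Put
$$\Psi(s)=\frac1n\sum_{j\in J}\ln\phi(\sqrt n\,w_js).$$
These functions are holomorphic and uniformly bounded on a fixed complex ball. They vanish at the origin together with their gradients, and $-\nabla^2\Psi(0)\ge A/(2\Lambda)$. So there are $r,c_0>0$, independent of $n,w,J$, with $\operatorname{Re}\nabla^2\Psi\le-c_0$ on the complex ball of radius $2r$.

For real $y$, the function $\kappa(y)=\Psi(-iy)$ is real, and $\nabla\Psi(-iy)$ is purely imaginary. Hence, for real $|s|,|y|\le r$,
$$\nabla^2\kappa\ge c_0,\qquad\kappa(y)\le C|y|^2,\qquad\operatorname{Re}\Psi(s-iy)\le\kappa(y)-\tfrac12c_0|s|^2.\tag{14}$$
Define
$$f_y(x)=(2\pi)^{-d}\int_{\mathbb R^d}\theta(s/r)\,e^{n\Psi(s-iy)-i(s-iy)\cdot x}\,ds .$$
The function $f=f_0$ is real and has integral one. Its Fourier transform equals $e^{n\Psi(s)}$ for $|s|\le r/2$.

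Differentiate $f_{\tau y}$ in $\tau$ and integrate by parts. The derivative falls on $\theta$, which leaves only the region $|s|\ge r/2$. By (14), there is therefore a small $r_1>0$ such that
$$|f(x)-f_y(x)|\le Ce^{-cn}\qquad(|y|\le r_1,\ y\cdot x\ge0).\tag{15}$$

Suppose that $|x|<c_0r_1n/2$. By strong convexity, there is $y$ with $|y|<r_1$ and $\nabla\kappa(y)=x/n$. It satisfies $y\cdot x\ge0$. Laplace's method, justified by (14), gives
$$f_y(x)=e^{n\kappa(y)-y\cdot x}\,\det\big(2\pi n\nabla^2\kappa(y)\big)^{-1/2}\big(1+O(n^{-1/2})\big)$$
uniformly. For large $n$ this has positive real part.

Suppose instead that $|x|\ge c_0r_1n/2$. Take $y=r_2x/|x|$, with $r_2$ small. Then (14) gives $|f_y(x)|\le Ce^{-cn}$.

In both cases, (15) shows that the negative part of $f$ satisfies $f_-(x)\le Ce^{-cn}$. Repeated integration by parts also gives $|f(x)|\le Cn^{2d+2}(1+|x|)^{-2d-2}$. The geometric mean of these two bounds is integrable, so $\|f_-\|_{L^1}\le Ce^{-cn}$. For bounded $n$, this estimate holds trivially.

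Take $\mu=f_+/\|f_+\|_{L^1}$ and $\nu=f-\mu$. Rescaling by $z=\sqrt n\,s$ proves the lemma with $r_0=r/2$. ∎
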